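# FedPCD with History: Stale Client Constraints as an Implicit Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-aware federated methods constrain the server update so that it harms no observed client. FedPCD retains these constraints for several rounds, and this history accounts for most of its empirical gain, yet its convergence theory excludes both history and partial participation. We prove that the stale constraints precondition the global objective. We assume independently sampled clients that take one local step and nearly share a zero-loss model. Their gradients must be light-tailed and nondegenerate, with second moment comparable to the loss times a curvature matrix with eigenvalues $a_1\ge\dots\ge a_p$. Convexity is not required. With $m$ clients per round, $n=O(p)$ cached gradients, a threshold $\tau\gtrsim n^{-1/2}$ and a Polyak-type step length, the FedPCD program stays feasible until the loss reaches a floor set by the disagreement among client optima. Under quadratic growth, convergence to that floor takes

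$$\tilde O\Big(\frac nm+\frac{1}{m\,a_p}\sum_{i>cn}a_i\Big)$$

rounds, with a per-round failure probability that is exponentially small in $n$ for Gaussian features. History thus removes the leading $\Omega(n)$ eigenvalues from the rate, and a cache proportional to the dimension removes the condition number. On Gaussian least squares, for every spectrum, we prove a lower bound on the cumulative loss of all methods that step within the span of the cache. It matches FedPCD up to a logarithm and the value of $c$.

## 1 Introduction

Federated learning trains one model on data held by many clients, usually by averaging their updates (McMahan et al., 2017). When the clients are heterogeneous, the average can increase the loss of some of them. Conflict-aware methods prevent this by requiring a nonnegative inner product between the server update and each observed client gradient.

Such protection is usually analyzed as a restriction, and the aim is to show that convergence survives it. Whether it helps to minimize the average loss is disputed. Tuned averaging often matches conflict-aware methods in multi-task learning (Xin et al., 2022). A recent federated study of a memoryless rule found a small gain, which was no longer detectable under partial participation (Gwardys et al., 2026).

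FedPCD (Irshaid et al., 2026) gives evidence in the other direction. It projects the averaged gradient onto client progress constraints, including those of clients seen in the last $H$ rounds. It matches the final accuracy of federated averaging in 10%–44% of the rounds. In its most heterogeneous CIFAR-10 ablation, accuracy is 74.84% with history, 59.26% without it, and 57.47% for averaging. The accompanying theorem, however, takes $H=0$ and full participation, and assumes that the program is feasible. It leaves open why outdated constraints should speed up training.

Our explanation starts from an identity. If a direction $d$ conflicts with no client gradient $g_\xi$, then the global objective $F$ satisfies

$$\nabla F^\top d=\mathbb E\,|g_\xi^\top d|. \tag{1}$$

When client gradients vary most along the directions of high curvature, the right side has order $\sqrt{F\cdot d^\top Ad}$, where $A$ is the curvature matrix. A conflict-free direction then cannot have high curvature without a correspondingly large slope, just like a Newton direction.

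Two obstacles separate this identity from the algorithm. The cache may contain far fewer constraints than there are parameters. Its constraints were also computed at earlier models, so they can exclude the direction to the solution or contradict one another. Under the conditions of Section 4, we overcome both:

- We prove that the FedPCD program with stale constraints stays feasible with high probability until the heterogeneity floor is reached, even with one client per round.
- With a Polyak-type step length, we show that $n$ cached gradients remove the top $\Omega(n)$ eigenvalues from the round complexity. When $n$ is a suitable multiple of the dimension, every conflict-free rule converges at a rate independent of the condition number $\kappa$.
- With such a cache, we show that the original step rule of FedPCD has $\sqrt\kappa$ dependence, although it has no momentum term.
- On Gaussian least squares, we prove a nearly matching lower bound for all methods whose steps lie in the span of the cache.

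## 2 Related Work

### 2.1 Conflict-Aware Aggregation

Common-descent methods include MGDA (Désidéri, 2012), FedMGDA+ (Hu et al., 2022) and UPGrad (Quinton and Rey, 2024). The program solved by FedPCD comes from Priority-Constrained Descent (Varam and AlHajri, 2026), whose zero-threshold case is the projection of GEM (Lopez-Paz and Ranzato, 2017). FedFV (Wang et al., 2021) already used gradients of absent clients.

The stationarity rates for FedPCD and CRAFT (Wang et al., 2026) are $O(1/T)$ and $O(1/\sqrt T)$, both under full participation. For objectives with a common minimizer, Efroni et al. (2025) improve conditioning through adaptive weights, at a rate that still depends on a ratio of smoothness to curvature. We know of no earlier theorem in which cached client constraints improve the rate.

### 2.2 Spectral Acceleration

Minibatch SGD on noiseless Gaussian least squares needs about $\kappa+\operatorname{tr}A/(ma_p)$ rounds per constant-factor improvement (Jain et al., 2018). The closest result to ours is that of Dereziński and Rebrova (2024). They show that Gaussian sketch-and-project converges at a rate governed by a tail sum of the spectrum, so the form of our upper bound is already known for linear systems. Their method solves a block of equations that the solution satisfies exactly. The FedPCD direction is built from normalized, stale gradients of nonquadratic losses, through inequalities that the direction to the solution may violate.

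Wolfe (1975) related minimum-norm combinations of past gradients to conjugate gradients. Using gradient second moments as curvature goes back to Berndt et al. (1974), and their proportionality to loss times curvature was studied by Mori et al. (2022) and Wu et al. (2022). For one-sample clients, the argument after (1) is akin to recovery from one-bit measurements (Plan and Vershynin, 2013). Our proofs adapt the Gaussian smoothing method used by Oliveira (2016) and the sparse-vector decomposition of Litvak et al. (2005). The latter yields an inequality of the type due to Kashin (1977).

## 3 The FedPCD Framework with History

### 3.1 Preliminaries

Each client $\xi$ in a population has a differentiable loss $F_\xi:\mathbb R^p\to[0,\infty)$ with gradient $g_\xi$. The global objective is $F=\mathbb EF_\xi$, and $\nabla F=\mathbb Eg_\xi$. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_N^2=u^\top Nu$, and $x_\pm=\max\{\pm x,0\}$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{X^2/s^2}\le2\}$.

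### 3.2 Partial Participation and Cached Constraints

In round $t$, the server draws $m$ clients independently. Each takes one local step and therefore reports $g_\xi(\theta_t)$. Let $\bar g_t$ be the mean of these reports, and put

$$W=H+1,\qquad n=mW.$$

The cache $\mathcal C_t$ holds the $n$ reports of rounds $t-H,\dots,t$. The server fills it during rounds $-H,\dots,-1$, in which $\theta_t=\theta_0$. A client drawn twice keeps both reports, which never occurs in an atomless population. With the numerical normalization constant set to zero, the FedPCD direction is

$$d_t=\arg\min_d\ \frac12\Big\|d-\frac{\bar g_t}{\|\bar g_t\|}\Big\|^2\quad\text{s.t.}\quad g_s^\top d\ge\tau\|g_s\|,\quad s\in\mathcal C_t. \tag{2}$$

### 3.3 Step Lengths

The original rule rescales the direction to the length of the aggregate:

$$\theta_{t+1}=\theta_t-\eta_g\frac{\|\bar g_t\|}{\|d_t\|}\,d_t. \tag{3}$$

The best rate comes from a damped version of Polyak's (1969) rule, for which clients also report their loss. If $\hat F_t$ and $\hat g_t$ are the mean loss and mean gradient in the cache, set

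$$\theta_{t+1}=\theta_t-\frac\eta W\cdot\frac{\hat F_t}{\hat g_t^\top d_t+\sqrt{\lambda\hat F_t}\,\|d_t\|}\,d_t. \tag{4}$$

Here $\lambda\ge0$ is a scalar parameter. Neither rule forms a curvature matrix.

## 4 Theoretical Analysis

Fix a matrix $A\succ0$ with eigenvalues $a_1\ge\dots\ge a_p=\mu$, and let $\kappa=a_1/\mu$. Define

$$M=A+\lambda I,\qquad k=\operatorname{tr}(AM^{-1}),\qquad z_\xi=\frac{g_\xi}{\sqrt{F_\xi}},\qquad \rho_\xi=\sqrt{\frac{F_\xi}{F}}.$$

The number $k$ is the effective dimension at scale $\lambda$. Our conditions involve a point $\theta^\star$ and constants $\Gamma\ge1$ and $\sigma,\beta\ge0$. The first is global. The others are required at each point of $\Omega=\{\theta:F(\theta)>\sigma^2\}$.

**(C1) Smoothness.** $\|\nabla F(\theta)-\nabla F(\theta')\|_{M^{-1}}\le\Gamma\|\theta-\theta'\|_M$.

**(C2) Gradient diversity.** $\mathbb E\,g_\xi g_\xi^\top\succeq F(\theta)A/\Gamma$.

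**(C3) Approximate common solution.** $z_\xi^\top(\theta-\theta^\star)\ge\sqrt{F_\xi(\theta)}/\Gamma-\nu_\xi$, where $\nu_\xi\ge0$ and $\|\nu_\xi\|_{\psi_2}\le\sigma$.

**(C4) Regularity.** For all $u\in\mathbb R^p$ and $x\ge0$,

$$\|z_\xi^\top u\|_{\psi_2}\le\Gamma\|u\|_A,\qquad \|\rho_\xi\|_{\psi_2}\le\Gamma,$$
$$\mathbb P(\rho_\xi\le x)\le\Gamma x,\qquad \mathbb P\big(\|z_\xi\|_{M^{-1}}^2<k/\Gamma\big)\le\beta.$$

Some statements also use quadratic growth on $\Omega$:

**(G)** $F(\theta)\ge\mu\|\theta-\theta^\star\|^2/\Gamma$.

Condition (C2) is the source of the gain, and it requires the clients to be heterogeneous. Condition (C3) holds with $\sigma=0$ for convex clients with a common zero-loss point. Condition (C4) excludes heavy tails and asks that few clients have a negligible loss or gradient. None of the conditions concerns the trajectory or the program. They hold with constants independent of conditioning in the following class.

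**Proposition 4.1 (Clients with low-rank data).** *Fix an integer $r\ge1$ and $\gamma\ge1$. Give each client an arbitrarily distributed triple $(A_\xi,\theta_\xi,\ell_\xi)$ such that:*

- *$A/\gamma\preceq A_\xi\preceq\gamma A$ and $\|\theta_\xi-\theta^\star\|_A\le\sigma_0$;*
- *$\ell_\xi:\mathbb R^r\to\mathbb R$ has a $\gamma$-Lipschitz gradient, $\ell_\xi(0)=0$, and $v^\top\nabla\ell_\xi(v)\ge\|v\|^2/\gamma$.*

*Given the triple, let $X_\xi$ have $r$ independent $N(0,A_\xi)$ rows, and set $F_\xi(\theta)=\ell_\xi(X_\xi(\theta-\theta_\xi))$. Then (C1)–(C4) and (G) hold for every $\lambda\ge0$, with $\sigma=C\sigma_0$ and $\beta=Ce^{-ck}$. The constants $\Gamma,C,c$ depend only on $r$ and $\gamma$.*

These clients may differ in covariance, optimum and loss function. Their losses may be nonconvex, as with $\ell(v)=v^2/2+2(1-\cos v)$.

### 4.1 Convergence with History

**Theorem 4.2 (Feasibility and preconditioning).** *There are positive constants $B,C,c,\eta$, depending only on $\Gamma$, with the following property. Suppose that (C1)–(C4) hold, that $\tau>0$, and that*

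$$Bk\le n\le2Bk,\qquad \tau^2\operatorname{tr}A\ge C\lambda. \tag{5}$$

*Run (2) with the step (4). Given a horizon $T$, let $T'$ be the smaller of $T$ and the first $t\ge0$ with $F(\theta_t)\le C\sigma^2$. With probability at least $1-T(Ce^{-cn}+n\beta)$, the program is feasible for all $0\le t<T'$, and*

$$\sum_{t=0}^{T'-1}F(\theta_t)\le CW\big[F(\theta_0)+\lambda\|\theta_0-\theta^\star\|^2\big]. \tag{6}$$

*If (G) also holds, then on the same event, for $0\le t\le T'$,*

$$F(\theta_t)\le C\Big(1+\frac\lambda\mu\Big)F(\theta_0)\exp\Big(-\frac{ct}{W(1+\lambda/\mu)}\Big). \tag{7}$$

In the usual bounds for gradient descent, the largest eigenvalue $a_1$ stands where $\lambda$ appears here. By (5), a longer history makes $\lambda$ smaller. To express the resulting rate, define

$$\mathcal T(j)=W+\frac1{m\mu}\sum_{i>j}a_i,\qquad \mathcal L_T=\sum_{t=-H}^{T-1}\frac{F(\theta_t)}{F(\theta_0)}. \tag{8}$$

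Thus $\mathcal L_T$ is the cumulative relative loss, including the rounds spent filling the cache.

**Corollary 4.3 (History removes the leading eigenvalues).** *Let $n\le2Bp$ and choose $\lambda$ so that $k=\min\{p,n/B\}$. Assume (C1)–(C4), and run (2) with the step (4). The following hold with the probability given in Theorem 4.2.*

1. *Assume (G) and $\tau^2n\ge C$, and write $\mathcal T=\mathcal T(\lfloor n/(2B)\rfloor)$. For $\epsilon\in(0,1)$ and $T\ge C\mathcal T\log(2\mathcal T/\epsilon)$, some $t\le T$ has $F(\theta_t)\le\epsilon F(\theta_0)+C\sigma^2$. If $\sigma=0$, then $\mathcal L_T\le C\mathcal T$, whatever the horizon $T$.*
2. *If $n\ge Bp$, then $\lambda=0$ and, for any $\tau>0$,*
$$F(\theta_t)\le F(\theta_0)\,e^{-cmt/p},\qquad 0\le t\le T'.$$
*This remains true if $d_t$ is any nonzero direction, chosen from the reports received so far, with $g_s^\top d_t\ge0$ for all $s\in\mathcal C_t$.*

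The second part covers MGDA, GEM and UPGrad when they are applied to the cache with the step (4). The original step rule retains part of the gain.

**Corollary 4.4 (Original rescaling).** *Assume (C1)–(C4), (G), $\tau>0$ and (5). For $\delta\in(0,1)$, let $\Lambda=\log(2T/\delta)$. Run (2) with the step (3) and*

$$\eta_g=\frac{\eta'}{W\Lambda\sqrt{(a_1+\lambda)\operatorname{tr}A}},$$

*where $\eta'>0$ is a suitable constant depending only on $\Gamma$. With probability at least $1-\delta-e^{-cT}-T(Ce^{-cn}+n\beta)$, the program is feasible before round $T'$, and either $T'<T$ or*

$$F(\theta_T)\le C\Big(1+\frac\lambda\mu\Big)F(\theta_0)\exp\Big(-\frac{c\mu T}{W\Lambda\sqrt{m(a_1+\lambda)(\mu+\lambda)}}\Big). \tag{9}$$

For $\lambda=0$, this is a round complexity of $\tilde O(p\sqrt{\kappa/m})$.

### 4.2 Optimality for a Given History Window

Call $(\theta_t)$ a *window method* if $\theta_{t+1}-\theta_t\in\operatorname{span}\{g_s:s\in\mathcal C_t\}$ for all $t\ge0$. The coefficients are arbitrary. They may even depend on $A$, $\theta^\star$ and future clients. The class contains federated SGD, all reweightings of the current clients, MGDA, and FedPCD with any step lengths. It excludes momentum with unbounded memory and coordinatewise rescaling.

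**Theorem 4.5 (Lower bound for every spectrum).** *Let $A\succ0$ be arbitrary, and let $F_\xi(\theta)=\frac12(x_\xi^\top(\theta-\theta^\star))^2$ with $x_\xi\sim N(0,A)$. Let $\theta_0-\theta^\star$ be an eigenvector of $A$ for $\mu$. For every window method and every $T\ge1$, with probability at least $3/4$,*

$$\mathcal L_T\ge c\min\Big\{T,\ \frac{\mathcal T(8n)}{\log(ep)}\Big\}, \tag{10}$$

*where $c>0$ is an absolute constant.*

This instance satisfies Proposition 4.1 with $r=\gamma=1$ and $\sigma_0=0$. The upper bound on $\mathcal L_T$ in Corollary 4.3 is therefore optimal among window methods, up to $\log(ep)$ and a constant factor in the number of eigenvalues removed. Two spectra illustrate this.

**Power-law spectrum.** If $a_i=i^{-b}$ with $b>1$ and $16n\le p$, both tail expressions have order $W(p/n)^b$. At a fixed number of clients per round, history improves the rate by a factor of order $W^{b-1}$.

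**Spiked spectrum.** Suppose that $s$ eigenvalues equal $\kappa\mu$ and the rest equal $\mu$. If $n\le s/16$, every window method incurs cumulative loss $\Omega(s\kappa/(m\log(ep)))$ over long horizons. If $2Bs\le n\le2Bp$, the bound for FedPCD is $O(p/m)$. A constant-factor increase in the window eliminates the dependence on $\kappa$.

## 5 Conclusion

When client gradients are diverse along the curved directions of the objective, protecting recently seen clients also preconditions the global update. The rate is governed by the eigenvalues beyond an index proportional to the cache size. On Gaussian least squares, no other combination of the cached gradients does substantially better.

The analysis has several limits. It uses one local step, independent sampling, light tails and a fixed curvature matrix. The cache must be at least logarithmic in the horizon for the probability bounds to be useful. The constants are not optimized, and in Proposition 4.1 they grow with the rank $r$. When client optima differ, nothing is claimed below the floor $C\sigma^2$. The results give a mechanism consistent with the FedPCD experiments, but we have not verified the conditions for the networks used there.

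## Appendix A: Expanded Theoretical Analysis

### A.1 Notation and Proof Overview

We first prove a version of (1) for the cache. It shows that a conflict-free direction of high curvature decreases $F$. We then show that any near-cancellation among cached gradients must involve a constant fraction of them. Only a small fraction of the stale constraints disagree with the direction to $\theta^\star$, so they cannot make the program infeasible. The same inequality shows that a FedPCD direction of low curvature decreases the distance to $\theta^\star$. A weighted sum of loss and squared distance therefore decreases in both cases.

Write

$$R=\sqrt F,\quad R_t=R(\theta_t),\quad e_t=\theta_t-\theta^\star,\quad S=\sqrt{\operatorname{tr}A},$$
$$y_\xi=\rho_\xi z_\xi=g_\xi/R,\qquad \chi_\xi=\|z_\xi\|/S.$$

In A.2–A.4, the constants $C,c>0$ depend only on $\Gamma$ and may change from line to line. We use a small parameter $\alpha\in(0,1)$, which is fixed at the end of A.3. Until then, constants do not depend on $\alpha$.

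We use the standard sub-Gaussian and sub-exponential moment generating function bounds (Vershynin, 2018, Chapter 2). Applied conditionally, they give Hoeffding's and Bernstein's inequalities for martingales.

### A.2 Supporting Results

**Lemma A.1 (Population bounds).** *At each $\theta\in\Omega$, for all $N\succeq0$ and all $u$,*

$$\big\|\,\|z_\xi\|_N\big\|_{\psi_2}\le\Gamma\sqrt{\operatorname{tr}(AN)},\qquad \mathbb E(y_\xi^\top u)^4\le C\|u\|_A^4,$$
$$\mathbb E|y_\xi^\top u|\ge2c_1\|u\|_A,\qquad \mathbb E\chi_\xi^2\ge4c_1^2,$$

*where $c_1>0$ depends only on $\Gamma$. Moreover, $\|\nabla F\|_{M^{-1}}\le\sqrt{2\Gamma}R$ everywhere, and $R$ is $\sqrt\Gamma$-Lipschitz in $\|\cdot\|_M$.*

*Proof.* Write $N=\sum_ju_ju_j^\top$. Then $\|z_\xi\|_N^2/\operatorname{tr}(AN)$ is a convex combination of the variables $(z_\xi^\top u_j)^2/\|u_j\|_A^2$. Jensen's inequality gives the first bound. The second follows from Cauchy–Schwarz and (C4).

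For $Y=y_\xi^\top u$, condition (C2) gives $\mathbb EY^2\ge\|u\|_A^2/\Gamma$. Hölder's inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$ proves the third bound. Since $\mathbb E\rho_\xi^2=1$, we also have $\mathbb E(z_\xi^\top u)^2\ge(\mathbb E|Y|)^2$. Summing over an orthonormal basis proves the fourth.

By (C1), $0\le F(\theta+u)\le F(\theta)+\nabla F(\theta)^\top u+\frac\Gamma2\|u\|_M^2$. Minimizing over $u$ gives the gradient bound. Substituting it back gives $F(\theta+u)\le(R(\theta)+\sqrt{\Gamma/2}\,\|u\|_M)^2$. ∎

The next three lemmas concern a sequence of $n$ reports. Report $s$ is evaluated at a point $\vartheta_s\in\Omega$ determined by the past, and its client is independent of the past. We write $\mathbb E_s$ for expectation given that past, and $\operatorname{avg}$ for $\frac1n\sum_{s=1}^n$. Let $Z$ be the matrix with columns $z_s$, and put

$$h_s=\mathbb E_sy_s=\frac{\nabla F(\vartheta_s)}{R(\vartheta_s)},\qquad \bar h=\operatorname{avg}h_s.$$

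**Lemma A.2 (Cache averages).** *Except with probability $Ce^{-c\alpha^2n}$, and with the convention $0/0=0$,*

$$\begin{gathered}
\tfrac12\le\operatorname{avg}\rho_s^2\le2,\qquad \operatorname{avg}\|z_s\|_{M^{-1}}^2\le Ck,\qquad \operatorname{avg}\chi_s^2\ge c_1^2,\\
\operatorname{avg}\nu_s^2\le C\sigma^2,\qquad \operatorname{avg}\frac{(z_s^\top(\vartheta_s-\vartheta_1))^2}{\|\vartheta_s-\vartheta_1\|_A^2}\le C,\\
\operatorname{avg}\mathbf 1\{\rho_s\le\alpha\}\le C\alpha,\qquad \operatorname{avg}(\chi_s-\alpha^{-1/4})_+^2\le C\sqrt\alpha.
\end{gathered} \tag{11}$$

*Proof.* Divide the second summand by $k$, and the fourth by $\sigma^2$ when $\sigma>0$. Each summand then has conditional sub-exponential norm at most $C$. For $0<x\le1$, Bernstein's inequality places each average within $x$ of the average of its conditional means, except with probability $2e^{-cx^2n}$. The means are controlled by (C3), (C4), Lemma A.1 and the inequality $(\chi-\alpha^{-1/4})_+^2\le\sqrt\alpha\,\chi^4$. Take $x=\alpha$ in the last line of (11), and a small constant elsewhere. ∎

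**Lemma A.3 (Uniform diversity of the cache).** *There is $B\ge1$, depending only on $\Gamma$, such that the following holds when $n\ge Bk$. Outside an event of probability $2e^{-k}$, if (11) holds, then for all $u$,*

$$\|Z^\top u\|\le3\Gamma\sqrt n\,\|u\|_M, \tag{12}$$

$$\operatorname{avg}(y_s^\top u)_-+\tfrac12\bar h^\top u\ge c_1\big(\tfrac34\|u\|_M-\sqrt\lambda\|u\|\big). \tag{13}$$

*Proof.* By homogeneity, take $\|u\|_M=1$. Let $\epsilon=(k/n)^{1/4}\le1$, and let $\zeta\sim N(0,\epsilon^2k^{-1}M^{-1})$ be independent of the reports. Then $\mathbb E_\zeta\|u+\zeta\|_A^2\le2$.

Suppose that a random function $\Psi$ satisfies $\mathbb Ee^{\Psi(v)}\le1$ for each fixed $v$. Markov's inequality gives $\mathbb E_\zeta e^{\Psi(\zeta)}\le e^k$, except with probability $e^{-k}$. The relative entropy of $u+\zeta$ with respect to $\zeta$ is $k/(2\epsilon^2)$. The Donsker–Varadhan inequality therefore gives, simultaneously for all such $u$,

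$$\mathbb E_\zeta\Psi(u+\zeta)\le\frac k{2\epsilon^2}+k\le2n\epsilon^2.$$

First take

$$\Psi(v)=\frac{2\sqrt n}\Gamma\|Z^\top v\|-n\|v\|_A^2-n\log2.$$

This is at most $\|Z^\top v\|^2/(\Gamma^2\|v\|_A^2)-n\log2$, so (C4) and successive conditioning give $\mathbb Ee^{\Psi(v)}\le1$. By Jensen's inequality, $2\sqrt n\|Z^\top u\|/\Gamma\le(4+\log2)n$. This proves (12).

Next, Lemma A.1 gives

$$\mathbb E_s(y_s^\top v)_-=\tfrac12\big(\mathbb E_s|y_s^\top v|-h_s^\top v\big)\ge c_1\|v\|_A-\tfrac12h_s^\top v.$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, successive conditioning allows us to take

$$\Psi(v)=\epsilon\sum_s\big[c_1\|v\|_A-\tfrac12h_s^\top v-(y_s^\top v)_-\big]-Cn\epsilon^2\|v\|_A^2.$$

We have $\mathbb E_\zeta\|u+\zeta\|_A\ge\|u\|_A$ and

$$\mathbb E_\zeta(y_s^\top(u+\zeta))_-\le(y_s^\top u)_-+\epsilon k^{-1/2}\|y_s\|_{M^{-1}}.$$

Cauchy–Schwarz and (11) give $\operatorname{avg}\|y_s\|_{M^{-1}}\le C\sqrt k$. Dividing the bound on $\mathbb E_\zeta\Psi(u+\zeta)$ by $n\epsilon$ yields

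$$c_1\|u\|_A-\tfrac12\bar h^\top u-\operatorname{avg}(y_s^\top u)_-\le C\epsilon.$$

Choose $B$ with $CB^{-1/4}\le c_1/4$. Then $\|u\|_A\ge\|u\|_M-\sqrt\lambda\|u\|$ gives (13). ∎

From now on, $Bk\le n\le2Bk$.

**Lemma A.4 (Cancellation requires many reports).** *Outside an event of probability $n\beta+e^{-cn}$, if (12) holds, then for all $w\in\mathbb R^n$,*

$$\sqrt n\,\|w\|\le C\big(\|w\|_1+\|Zw\|_{M^{-1}}\big). \tag{14}$$

*Proof.* Let $X=M^{-1/2}Z$, with columns $x_s$. By (12), its operator norm is at most $3\Gamma\sqrt n$. Except with probability $n\beta$, all columns satisfy $\|x_s\|^2\ge k/\Gamma$. Set $j=\lfloor\delta_0n\rfloor$ for a small constant $\delta_0$.

Fix a unit vector $w$ with at most $j$ nonzero entries, and define

$$V_s=\sum_{i<s}w_ix_i,\qquad Y_s=x_s^\top V_s\,\mathbf 1\{\|V_s\|\le3\Gamma\sqrt n\}.$$

By (C4), $Y_s$ has conditional sub-Gaussian norm at most $3\Gamma^2\sqrt n$. For small $\delta_0$, it follows that

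$$\Big|\sum_sw_s\mathbb E_sY_s\Big|\le3\Gamma^2\sqrt{nj}\le\frac k{8\Gamma}.$$

Hoeffding's inequality gives $\sum_sw_s(Y_s-\mathbb E_sY_s)\ge-k/(8\Gamma)$, except with probability $e^{-c'n}$. Here $c'$ does not depend on $\delta_0$. Under (12) every indicator equals one, so on these events

$$\|Xw\|^2=\sum_sw_s^2\|x_s\|^2+2\sum_sw_sY_s\ge\frac k{2\Gamma}.$$

Choose a constant $\epsilon_0\in(0,1)$ with $3\Gamma\sqrt n\,\epsilon_0\le\frac12\sqrt{k/(2\Gamma)}$. The $j$-sparse unit vectors have an $\epsilon_0$-net of size at most $\binom nj(3/\epsilon_0)^j$. For small $\delta_0$, this is at most $e^{c'n/2}$. A union bound and the operator norm bound now give $\|Xw\|\ge c\sqrt n\|w\|$ for all $j$-sparse $w$.

For general $w$, let $w'$ retain its $j$ largest entries in absolute value, and put $w''=w-w'$. Then $\|w''\|\le\|w\|_1/\sqrt{j+1}\le\|w\|_1/\sqrt{\delta_0n}$, and

$$c\sqrt n\|w'\|\le\|Xw'\|\le\|Xw\|+3\Gamma\sqrt n\|w''\|.$$

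Adding the bounds for $w'$ and $w''$ proves (14). ∎

### A.3 Feasibility and Descent

Stop the run when $R_t\le\sigma/\alpha^2$ or when its update is undefined. We may assume $R_0>\sigma/\alpha^2$. For the analysis, evaluate all reports after stopping at $\theta_0$. Every cache then meets the hypotheses of A.2. Let $\mathcal E$ be the event that (11)–(14) hold for $\mathcal C_0,\dots,\mathcal C_{T-1}$. Its probability is at least $1-T(Ce^{-c\alpha^2n}+n\beta)$.

Call step $j$ *admissible* if

$$\|\theta_{j+1}-\theta_j\|_M\le\alpha^2R_j/W. \tag{15}$$

**Proposition A.5 (One-round decrease).** *There are $\alpha,\omega>0$, depending only on $\Gamma$, with the following property. Define*

$$\Phi(\theta)=F(\theta)+\tfrac{\omega\lambda}2\|\theta-\theta^\star\|^2.$$

*Assume (5) and $\mathcal E$. Suppose that the run reaches a round $t<T$ with $R_t>\sigma/\alpha^2$, and that all earlier steps are admissible. Then (2) is well defined and feasible. If $\Delta$ is a nonnegative multiple of $d_t$ and the step to $\theta_t-\Delta$ is admissible, then*

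$$\Phi(\theta_t-\Delta)\le\Phi(\theta_t)-\tfrac{c_1}8R_t\|\Delta\|_M. \tag{16}$$

*For $\lambda=0$, (16) holds for every direction with nonnegative inner products with the cached gradients.*

*Proof.* We take $\alpha$ small enough for each of the finitely many requirements below.

**Variation across the cache.** Lemma A.1 and (15) give $|R_{j+1}/R_j-1|\le\sqrt\Gamma\alpha^2/W$ for $j<t$. A cached report is fewer than $W$ rounds old. Hence, for $s\in\mathcal C_t$,

$$\Big|\frac{R(\vartheta_s)}{R_t}-1\Big|\le C\alpha^2\le\frac12,\qquad \|\vartheta_s-\theta_t\|_M\le2\alpha^2R_t. \tag{17}$$

Together with (C1) and the gradient bound of Lemma A.1, this gives $\|\bar h-\nabla F(\theta_t)/R_t\|_{M^{-1}}\le C\alpha^2\le c_1/2$.

If $g_s^\top u\ge0$ for all $s\in\mathcal C_t$, the first term of (13) vanishes. Therefore

$$\nabla F(\theta_t)^\top u\ge c_1R_t\big(\|u\|_M-2\sqrt\lambda\|u\|\big). \tag{18}$$

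**Feasibility.** Write $\theta_t-\vartheta_s=(\theta_t-\vartheta_1)-(\vartheta_s-\vartheta_1)$. Apply (12) to the first term and (11) to the second. By (17),

$$\operatorname{avg}\big(z_s^\top(\theta_t-\vartheta_s)\big)^2\le C\alpha^4R_t^2.$$

Condition (C3) at $\vartheta_s$ and (17) give $z_s^\top e_t\ge\frac{R_t}{2\Gamma}(\alpha-\phi_s)$, where

$$\phi_s=\alpha\mathbf 1\{\rho_s\le\alpha\}+\frac{2\Gamma}{R_t}\big(\nu_s+|z_s^\top(\theta_t-\vartheta_s)|\big).$$

Since $\sigma<\alpha^2R_t$, (11) implies $\operatorname{avg}\phi_s^2\le C\alpha^3$. For any $w\ge0$, Cauchy–Schwarz and then (14) yield

$$\begin{aligned}
(Zw)^\top e_t&\ge\frac{\alpha R_t}{2\Gamma}\big(\|w\|_1-C\sqrt{\alpha n}\,\|w\|\big)\\
&\ge\frac{\alpha R_t}{4\Gamma}\big(\|w\|_1-C\sqrt\alpha\,\|Zw\|_{M^{-1}}\big).
\end{aligned} \tag{19}$$

In particular, $Zw=0$ with $w\ge0$ forces $w=0$. Thus $\bar g_t\ne0$. By Gordan's theorem, some $u$ has $z_s^\top u>0$ for every $s$, and a large multiple of $u$ is feasible for (2).

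**Directions of low curvature.** Write $d=d_t$, which is nonzero because $\tau>0$. The optimality conditions of (2) give multipliers $\pi_s\ge0$ with

$$d=\frac{\bar g_t}{\|\bar g_t\|}+\sum_s\pi_s\frac{z_s}{\|z_s\|},\qquad \|d\|^2=\frac{\bar g_t^\top d}{\|\bar g_t\|}+\tau\sum_s\pi_s.$$

Hence $d=Zw$ for some $w$ with $w_s\ge\pi_s/\|z_s\|$.

Call $d$ *flat* if $\|d\|_M\le4\sqrt\lambda\|d\|$, which requires $\lambda>0$. Suppose that $d$ is flat. The constraints $z_s^\top d\ge\tau S\chi_s$, with (11) and (12), give

$$c_1\tau S\le3\Gamma\|d\|_M\le12\Gamma\sqrt\lambda\|d\|.$$

If the constant $C$ in (5) is at least $(24\Gamma/c_1)^2$, this implies $\|d\|\ge2$. The first term in the formula for $\|d\|^2$ is then at most $\|d\|^2/2$, so

$$\|d\|^2\le2\tau S\sum_sw_s\chi_s\le C\sqrt\lambda\|d\|\sum_sw_s\chi_s.$$

Split $\chi_s$ at $\alpha^{-1/4}$. Using (11), (14) and $\|d\|_{M^{-1}}\le\|d\|/\sqrt\lambda$, we obtain

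$$\frac{\|d\|}{\sqrt\lambda}\le C\alpha^{-1/4}\|w\|_1+C\alpha^{1/4}\sqrt n\|w\|\le C\alpha^{-1/4}\|w\|_1+C\alpha^{1/4}\frac{\|d\|}{\sqrt\lambda}.$$

Absorb the last term into the left side and use flatness again. For a constant $c_2>0$,

$$\lambda\|w\|_1\ge c_2\alpha^{1/4}\|d\|_M. \tag{20}$$

**Decrease of the potential.** Set $\omega=8\Gamma c_1\alpha^{-5/4}/c_2$. Since $\lambda\|d\|_{M^{-1}}\le\|d\|_M$, inequalities (19) and (20) give

$$\omega\lambda\,e_t^\top d\ge\big(2c_1\mathbf 1\{d\text{ is flat}\}-C\alpha^{1/4}\big)R_t\|d\|_M.$$

By (18), $\nabla F(\theta_t)^\top d$ is always at least $-c_1R_t\|d\|_M$. When $d$ is not flat, it is at least $\frac{c_1}2R_t\|d\|_M$. In both cases, for small $\alpha$,

$$\nabla\Phi(\theta_t)^\top d\ge\tfrac{c_1}4R_t\|d\|_M.$$

The function $\Phi$ is $(\Gamma+\omega)$-smooth in $\|\cdot\|_M$. For an admissible step, its second-order term satisfies

$$\tfrac{\Gamma+\omega}2\|\Delta\|_M^2\le C\alpha^{3/4}R_t\|\Delta\|_M\le\tfrac{c_1}8R_t\|\Delta\|_M.$$

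This proves (16). When $\lambda=0$, we have $\Phi=F$, and only (18) is needed for the first-order term. ∎

We now fix $\alpha$ and absorb it into the constants.

### A.4 Proofs of the Convergence Rates

*Proof of Theorem 4.2.* Take $C\ge\alpha^{-4}$ in the definition of $T'$, and work on $\mathcal E$. We show by induction that each step $t<T'$ is admissible. Below, $\asymp$ hides constants that do not depend on $\eta$.

If the earlier steps are admissible, then $d=d_t$ exists by Proposition A.5. By (11) and (17),

$$\hat F_t\asymp R_t^2,\qquad \hat g_t^\top d\asymp R_t\operatorname{avg}|y_s^\top d|.$$

The second relation uses $y_s^\top d\ge0$. Adding (13) for $d$ and $-d$, and using (11) and (12) for the upper bound, gives

$$c_1\big(\tfrac32\|d\|_M-2\sqrt\lambda\|d\|\big)\le\operatorname{avg}|y_s^\top d|\le C\|d\|_M.$$

The denominator in (4) is therefore $\asymp R_t\|d\|_M$, and

$$\|\theta_{t+1}-\theta_t\|_M\asymp\eta R_t/W.$$

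A small constant $\eta$ makes this step admissible, which completes the induction. Now (16) gives

$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-cF(\theta_t)/W. \tag{21}$$

Summing proves (6). Under (G), we have $F\le\Phi\le C(1+\lambda/\mu)F$ on $\Omega$, and $F\le\Phi$ everywhere. Iterating (21) proves (7). ∎

*Proof of Corollary 4.3.* The effective dimension decreases continuously from $p$ to $0$ as $\lambda$ grows. The stated choice of $\lambda$ therefore exists, and it satisfies the first part of (5). Since $\operatorname{tr}A\ge\lambda k\ge\lambda n/(2B)$, the second part follows from $\tau^2n\ge C$.

If $\lambda>0$ and $j=\lfloor n/(2B)\rfloor$, then

$$\frac nB=k\le j+\frac1\lambda\sum_{i>j}a_i,\qquad\text{so}\qquad \lambda\le\frac{2B}n\sum_{i>j}a_i.$$

Hence $W(1+\lambda/\mu)\le2B\,\mathcal T(j)$. The first part now follows from (6), (7) and (G). When $\sigma=0$, admissible steps keep $R_t$ positive, so $T'=T$.

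For the second part, $\lambda=0$, $\Phi=F$ and $W\le2Bp/m$. The proof of (21) then applies to every nonzero conflict-free direction. ∎

*Proof of Corollary 4.4.* Let $\bar y_t=\bar g_t/R_t$, and condition on the history before round $t$. Lemma A.1 and (C4) give $\mathbb E\exp(\|y_\xi\|/(\Gamma^2S))\le2$. By convexity, the same bound holds for $\bar y_t$. Except with probability $\delta$, we therefore have $\|\bar y_t\|\le\Gamma^2S\Lambda$ in all $T$ rounds. Taking $\eta'=\alpha^2/\Gamma^2$ makes every step admissible.

Let $h=\mathbb Ey_\xi$. By (C2),

$$\mathbb E\|\bar y_t\|^2\ge\max\{\|h\|^2,\ \mathbb E\|y_\xi\|^2/m\}\ge c\big(\|h\|^2+S^2/m\big).$$

By Lemma A.1 and independence, coordinate $i$ satisfies $(\mathbb E\bar y_{t,i}^4)^{1/2}\le C(h_i^2+A_{ii}/m)$. Summing gives $(\mathbb E\|\bar y_t\|^4)^{1/2}\le C(\|h\|^2+S^2/m)$. The Paley–Zygmund inequality shows that $\|\bar y_t\|\ge cS/\sqrt m$ with conditional probability at least $c$. By Azuma's inequality, this occurs in at least $cT$ rounds, except with probability $e^{-cT}$.

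Before $T'$, the potential never increases. In each of these rounds before $T'$, (16) decreases it by at least

$$c\,\eta_g\sqrt{\mu+\lambda}\,\frac S{\sqrt m}F(\theta_t)\ge\frac{c\mu\,\Phi(\theta_t)}{W\Lambda\sqrt{m(a_1+\lambda)(\mu+\lambda)}}.$$

Iterating proves (9). ∎

### A.5 Proof of the Lower Bound

*Proof of Theorem 4.5.* Since $\mathcal L_T\ge W$, we may assume $p>8n$. Rotate and scale so that $A$ is diagonal and $e_0$ is the last coordinate vector. Put $f_t=F(\theta_t)/F(\theta_0)=\|e_t\|_A^2/\mu$. Let $q$ maximize $qa_q$ over $8n\le q<p$. Then

$$\sum_{i>8n}a_i\le\sum_{i=8n}^{p-1}a_i\le qa_q\log p.$$

It suffices to show that $\mathbb P(\mathcal L_T<U)\le1/4$, where

$$U=\min\Big\{\frac T4,\ \frac{c_0\,qa_q}{m\mu}\Big\}$$

and $c_0$ is a small absolute constant.

**Movement within a block.** Let $J=\lfloor q/(6m)\rfloor$, so that $J\ge W$ and $J\ge q/(12m)$. For $i\ge0$, consider the rounds $t$ with

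$$iJ-H\le t<(i+2)J,\qquad t+H+1\le4U.$$

Let $G_i$ have as columns the vectors $A^{-1/2}x_s$ from these rounds. It is a standard Gaussian matrix with $k_i\le3mJ\le q/2$ columns. Each round belongs to at most three of these sets, so $\sum_ik_i\le12mU$.

Let $Q_i$ be the norm of the last row of $G_i$ divided by the smallest singular value of its first $q$ rows. Set $Q_i=0$ if $k_i=0$. The numerator and denominator are independent. For a $q\times l$ standard Gaussian matrix with $q-l\ge4$, Halko et al. (2011, Proposition 10.4) give

$$\mathbb P\Big(s_{\min}^{-1}\ge\frac{e\sqrt q}{q-l+1}\,x\Big)\le x^{-(q-l+1)},\qquad x\ge1.$$

Consequently $\mathbb EQ_i^2\le Ck_i/q$, and $\mathbb E\sum_iQ_i^2\le CmU/q$.

For $\Delta=A^{1/2}G_iw$, the norm $\|\Delta\|_A=\|AG_iw\|$ is at least $a_q$ times the norm of the first $q$ entries of $G_iw$. The last coordinate of $\Delta$ therefore satisfies

$$|\Delta_p|\le\frac{\sqrt\mu}{a_q}\,Q_i\,\|\Delta\|_A. \tag{22}$$

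**Summation over blocks.** Suppose that $\mathcal L_T<U$. Then there is a first round $t^*<T$ with $f_{t^*}\le1/4$, and it satisfies $t^*+H<4U$. The last coordinate of $e_{t^*}$ is at most $1/2$.

Let $I=\max\{1,\lfloor t^*/J\rfloor\}$, $t_0=0$ and $t_I=t^*$. For $0<i<I$, let $t_i$ minimize $f_t$ over $iJ\le t<(i+1)J$. Then $\sum_{i=0}^If_{t_i}\le2+U/J$, so

$$\sum_{i<I}\|\theta_{t_{i+1}}-\theta_{t_i}\|_A^2\le4\mu(2+U/J).$$

Each gradient $g_s$ is a multiple of $x_s$. Hence the $i$th increment lies in the column span of $A^{1/2}G_i$. The last coordinates of the increments sum to at most $-1/2$, so (22) and Cauchy–Schwarz imply

$$\frac14\le\frac{4\mu^2}{a_q^2}\Big(2+\frac{12mU}q\Big)\sum_iQ_i^2.$$

This event does not depend on the method. Since $mU/q\le c_0a_q/\mu$ and $\mu\le a_q$, Markov's inequality bounds its probability by $C(c_0+c_0^2)$. This is at most $1/4$ for small $c_0$. ∎

### A.6 Verification of the Conditions

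*Proof of Proposition 4.1.* Here constants depend only on $r$ and $\gamma$. Write $X=X_\xi$ and $\ell=\ell_\xi$. Integration along rays shows that $0$ minimizes $\ell$, that $\ell(v)\asymp\|v\|^2$, and that $\|\nabla\ell(v)\|\asymp\|v\|$.

Let $e=\theta-\theta^\star$, $e_\xi=\theta-\theta_\xi$ and $v=Xe_\xi$. Given the client's triple, $v\sim N(0,\|e_\xi\|_{A_\xi}^2I_r)$. Thus $F(\theta)\le C(\|e\|_A^2+\sigma_0^2)$. If $\sigma$ is a sufficiently large multiple of $\sigma_0$, every $\theta\in\Omega$ has $\|e\|_A>2\sigma_0$. It follows that

$$\|e_\xi\|_{A_\xi}\asymp\|e\|_A\asymp\sqrt{F(\theta)}.$$

This proves (G). It also shows that $\rho_\xi$ is comparable to the norm of a standard Gaussian vector in $\mathbb R^r$, which gives both conditions on $\rho_\xi$.

**Smoothness.** Condition (C1) follows from

$$|u^\top(\nabla F(\theta)-\nabla F(\theta'))|\le\gamma\,\mathbb E\big[\|Xu\|\,\|X(\theta-\theta')\|\big]\le C\|u\|_A\|\theta-\theta'\|_A.$$

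**Diversity.** Condition on the triple, and write $u=xe_\xi+u'$ with $e_\xi^\top A_\xi u'=0$. Then $Xu'$ is centered and independent of $v$. Hence

$$\mathbb E(g_\xi^\top u)^2=x^2\,\mathbb E(v^\top\nabla\ell(v))^2+\|u'\|_{A_\xi}^2\mathbb E\|\nabla\ell(v)\|^2\ge c\|e_\xi\|_{A_\xi}^2\|u\|_{A_\xi}^2.$$

Averaging over triples proves (C2).

**Common solution.** We have $z_\xi=X^\top b$, where $b=\nabla\ell(v)/\sqrt{\ell(v)}$ and $\|b\|\asymp1$. Therefore

$$z_\xi^\top e=b^\top v+b^\top X(\theta_\xi-\theta^\star)\ge c\sqrt{F_\xi(\theta)}-C\|X(\theta_\xi-\theta^\star)\|.$$

The last term has sub-Gaussian norm at most $C\sigma_0$, which proves (C3).

**Regularity.** The bound $|z_\xi^\top u|\le C\|Xu\|$ gives the sub-Gaussian condition on $z_\xi$. For the remaining condition, write $XM^{-1}X^\top=GNG^\top$, where $G$ is standard Gaussian and $N=A_\xi^{1/2}M^{-1}A_\xi^{1/2}$. Then $\|N\|\le\gamma$ and $\operatorname{tr}N\asymp k$.

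By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), every entry of $GNG^\top-(\operatorname{tr}N)I_r$ has absolute value at most $\operatorname{tr}N/(2r)$, except with probability $Ce^{-ck}$. On that event,

$$\|z_\xi\|_{M^{-1}}^2\ge\tfrac12\|b\|^2\operatorname{tr}N\ge ck.$$

This completes the verification of (C4). ∎
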